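# Network Tomography via Irregular Expanders

Claude

*Autonomous unpublished manuscript*

***Abstract*—Firooz and Roy showed that ℓ1 minimization identifies one congested link if the links of each degree form an expander with loss ε ≤ 1/4. Here the degree of a link is the number of probe paths through it. We treat any number k of congested links, any ε < 1/2, and arbitrary degrees. If all link sets of size up to O(k + k^{1/(1−2ε)}/log(2k)) expand, a linear program with explicit degree-dependent costs recovers nonnegative delays stably and tolerates noise. For fixed 0 < ε < 1/2 and large k, this set size is optimal up to a constant factor among all weighted ℓ1 programs whose costs depend only on degree. We also show that expansion within each degree class is insufficient for k ≥ 2, but suffices for nonnegative delays when ε ≤ 1/4 and the degrees are well separated.**

## I. Introduction

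Network tomography [1] estimates quantities inside a network from measurements made at its boundary. Delays add along a path, so the measurements satisfy

$$\mathbf y=\mathbf R\mathbf x^*,\tag{1}$$

where $\mathbf x^*\ge 0$ lists the $n$ link delays and $\mathbf R$ is the binary $r\times n$ routing matrix. This system is usually underdetermined. When few links are congested, the standard estimate is a solution of

$$\min\|\mathbf x\|_1\quad\text{s.t.}\quad \mathbf R\mathbf x=\mathbf y.\tag{2}$$

Recovery guarantees based on expansion can be grouped by what they assume about the link degrees, that is, the column sums of $\mathbf R$.

- **Equal degrees.** Program (2) stably recovers $k$-sparse vectors from a $(2k,d,\epsilon)$-expander with $\epsilon<1/6$ [4], [5]. Results on LP decoding [6], [7], transferred through [8], give exact recovery for $\epsilon<1/3$ when sufficiently large sets expand. For nonnegative vectors on biregular graphs, message passing works for $\epsilon<1/2$ [9]. Less expansion suffices if the matrix entries may be perturbed [10]. Weighted programs on regular expanders are studied in [12].
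- **Nearly equal degrees.** Abdalla [11] allows degrees in $[(1-\gamma)d,(1+\gamma)d]$, provided $6\epsilon+19\gamma<1$, with the loss measured relative to $d$.
- **Arbitrary degrees.** Firooz and Roy [2, Theorems 3 and 4] prove that (2) identifies one congested link if the links of each degree $d_i$ form a $(2,d_i,1/4)$-expander. They leave $k>1$ open. An extension is stated in [3, Theorem 4], but Example 1 below shows that it fails as stated.

The last case matters in networks, because a backbone link carries many more paths than an access link. We know of no valid expansion guarantee for a linear program in this case when $k\ge2$. Our contributions are as follows.

- For $k=1$, program (2) succeeds exactly when pairs of links expand with some $\epsilon<1/2$ (Theorem 1). This elementary criterion contains the identifiability theorems of [2].
- For nonnegative delays, every $k$, every $\epsilon<1/2$ and arbitrary degrees, we give a linear program with an explicit error bound (Theorem 5). It requires expansion of sets of size up to $O(k+k^{1/(1-2\epsilon)}/\log(2k))$.
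- For fixed $0<\epsilon<1/2$ and large $k$, no costs depending only on degree can reduce this size by more than a constant factor (Theorem 7). At $\epsilon=1/4$, for instance, the required size is $\Theta(k^2/\log k)$.
- For nonnegative delays, the class-by-class hypothesis of [2], [3] suffices for our program if distinct degrees differ by a factor of at least $100k\ln(2k)$ (Corollary 6). A factor greater than $k$ is necessary.

### A. Model and definition

A network $N(V,E)$ has links $1,\dots,n$ and a given collection of probe paths. We identify a path $P$ with its set of links. Link $j$ lies on $d_j\ge1$ paths. Put

$$D=\max_jd_j,\qquad \Lambda=\frac{D}{\min_jd_j},\qquad \|\mathbf x\|_d=\sum_jd_j|x_j|.$$

We write $a_+=\max(a,0)$, and $\mathbf x_S$ for the restriction of $\mathbf x$ to a set $S$.

**Definition 1.** *A network is $k$-identifiable by a program if there is a constant $C$, possibly depending on $\mathbf R$, with the following property. For all $\mathbf x^*\ge0$ and $|S|\le k$, every solution $\mathbf x$ computed from (1) satisfies $\|\mathbf x-\mathbf x^*\|_1\le C\|\mathbf x^*_{S^c}\|_1$.*

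This is a quantitative form of the definition in [2]. Section II proves the recovery guarantees, Section III proves the lower bound, and Section IV discusses their limits.

## II. Irregular Expanders and Network Identifiability

### A. Routing Matrices with Unequal Degrees

For a set $T$ of links, let $\Gamma(T)$ be the set of paths meeting $T$, and let $d(T)=\sum_{j\in T}d_j$. We call $d(T)-|\Gamma(T)|$ the *loss* of $T$.

**Definition 2.** *For an integer $s$, the matrix $\mathbf R$ is an $(s,\epsilon)$-expander if*

$$|\Gamma(T)|\ge(1-\epsilon)\,d(T)\quad\text{whenever }|T|\le s.\tag{3}$$

When all degrees equal $d$, this is the usual $(s,d,\epsilon)$-expander. Throughout, $\delta=1-2\epsilon$.

**Theorem 1.** *The following are equivalent.*

1. *$\mathbf R$ is a $(2,\epsilon)$-expander for some $\epsilon<1/2$.*
2. *The columns of $\mathbf R$ are distinct.*
3. *The network is 1-identifiable by (2).*

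*When they hold, one may take $C=4D+2$.*

*Proof.* We have $|\Gamma(i)\cup\Gamma(j)|>(d_i+d_j)/2$ exactly when $\Gamma(i)\ne\Gamma(j)$. So the first two statements are equivalent. The third clearly implies the second.

Suppose the columns are distinct, and let $S=\{i\}$. Put $\lambda_P=1/d_i$ on $\Gamma(i)$ and $\lambda_P=-1/(D+1)$ elsewhere. Then $(\mathbf R^t\boldsymbol\lambda)_i=1$. For $j\ne i$, the set $\Gamma(j)$ either misses a path of $\Gamma(i)$ or contains a path outside it. Hence $|(\mathbf R^t\boldsymbol\lambda)_j|\le D/(D+1)$.

The null vector $\mathbf w=\mathbf x-\mathbf x^*$ therefore satisfies $|w_i|\le\frac D{D+1}\|\mathbf w_{S^c}\|_1$. Optimality of $\mathbf x$ gives $\|\mathbf w_{S^c}\|_1\le|w_i|+2\|\mathbf x^*_{S^c}\|_1$. Together these give $\|\mathbf w\|_1\le(4D+2)\|\mathbf x^*_{S^c}\|_1$. ∎

Two obstacles appear when $k\ge2$.

*Example 1: expansion within degree classes is insufficient.* Take a star with links $0,1,\dots,k$ and paths $\{0,j\}$ for $1\le j\le k$. The two degree classes each expand without loss. Yet unit delay on link $0$ gives the same measurements as unit delay on each of the other $k$ links, so no method recovers both. This contradicts [3, Theorem 4] as stated.

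*Example 2: program (2) can fail under arbitrarily good expansion.* Given $s\geq 1$ and $\epsilon>0$, take an integer $m\ge s/\epsilon$. Take a path $P_0$ and disjoint sets $B_1,\dots,B_m$, each of $m$ further paths. Define links $a,b,1,\dots,m$ by

$$\Gamma(a)=\{P_0\},\qquad\Gamma(b)=\bigcup_jB_j,\qquad\Gamma(j)=\{P_0\}\cup B_j.$$

Suppose $T$ contains $h\le s$ numbered links. Its loss at $P_0$ is at most $h\le\epsilon h(m+1)$. Its loss elsewhere is zero unless $b\in T$, and then it is $hm\le\epsilon d_b$. Thus (3) holds.

The 2-sparse vector $m\mathbf e_a+\mathbf e_b$ has the same measurements as $\sum_{j=1}^m\mathbf e_j$, which has smaller $\ell_1$ norm. Section III-C realizes this matrix in a network.

### B. Degree-Weighted Recovery

For a parameter $L$ and a noise level $\sigma\ge0$, we use the linear program

$$\min\sum_jc_j|x_j|\quad\text{s.t.}\quad\|\mathbf R\mathbf x-\mathbf y\|_1\le\sigma,\qquad c_j=d_j\Big(L+\ln\frac D{d_j}\Big).\tag{4}$$

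With equal degrees and $\sigma=0$, this is (2).

The quantity $\sum_jd_jx_j$ is the same for all nonnegative solutions of (1). This is the familiar failure of the $\ell_1$ norm on a simplex [13]. The logarithmic term separates these solutions by favoring links of high degree.

For the next three lemmas, let $\mathbf R$ be an $(s,\epsilon)$-expander with $0\le\epsilon<1/2$ and $t=s-k\ge1$. Call a pair $\mathbf u,\mathbf v\ge0$ *admissible* if the vectors have disjoint supports, are not both zero, and $\mathbf u$ is $k$-sparse. For such a pair, define

$$\nu_P=\max\{(\mathbf{Ru})_P,(\mathbf{Rv})_P\},\qquad Q=\sum_P\nu_P,\qquad \Pi=\sum_P\min\{(\mathbf{Ru})_P,(\mathbf{Rv})_P\},$$

$$\zeta_+=\|(\mathbf{Rv}-\mathbf{Ru})_+\|_1,\qquad\zeta_-=\|(\mathbf{Ru}-\mathbf{Rv})_+\|_1,\qquad\zeta=\zeta_++\zeta_-.$$

Then

$$\|\mathbf v\|_d=\Pi+\zeta_+,\qquad\|\mathbf u\|_d=\Pi+\zeta_-,\qquad Q=\Pi+\zeta.\tag{5}$$

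For $j\in P$, put

$$Z(j,P)=\frac{d_j\nu_P}{Q},\qquad\theta(j,P)=\big(1-tZ(j,P)\big)_+.$$

The first lemma is our only use of expansion in the analysis of (4). Inequality (6) in its proof is the one behind the RIP-1 argument of [4]. Writing a vector as an average of sparse vectors is also a known device [14], which we implement by systematic sampling [15].

**Lemma 2.** *Every admissible pair satisfies*

$$\sum_P\sum_{j\in P}v_j\,\theta(j,P)\ge\delta\Pi-\epsilon\zeta.$$

*Proof.* For an $s$-sparse vector $\mathbf q\ge0$, applying (3) to its level sets gives

$$\sum_P\max_{j\in P}q_j=\int_0^\infty|\Gamma(\{j:q_j>\tau\})|\,d\tau\ge(1-\epsilon)\|\mathbf q\|_d.\tag{6}$$

Let $p_j=\min(1,td_jv_j/Q)$, so that $\sum_jp_j\le t$. Place disjoint half-open intervals of lengths $p_j$ in $[0,t)$. Draw $U$ uniformly from $[0,1)$, and select the indices whose intervals meet $U+\mathbb Z$. At most $t$ indices are selected, and $j$ is selected with probability $p_j$. Set $\tilde v_j=v_j/p_j$ if $j$ is selected, and $\tilde v_j=0$ otherwise.

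The vector $\mathbf q=\mathbf u+\tilde{\mathbf v}$ is $s$-sparse, and $\mathbb E\|\mathbf q\|_d=2\Pi+\zeta$. The supports are disjoint and $u_i\le\nu_P$ for $i\in P$, so

$$\max_{j\in P}q_j\le\nu_P+\sum_{j\in P}(\tilde v_j-\nu_P)_+.$$

For $j\in P$,

$$\mathbb E(\tilde v_j-\nu_P)_+=(v_j-p_j\nu_P)_+\le v_j\theta(j,P).$$

Indeed, equality holds if $p_j<1$. If $p_j=1$, the middle expression vanishes because $v_j\le\nu_P$.

Taking expectations in (6) shows that the sum in the lemma is at least $(1-\epsilon)(2\Pi+\zeta)-Q=\delta\Pi-\epsilon\zeta$. ∎

Next we couple $\mathbf u$ and $\mathbf v$ through the paths they share. On triples $(i,j,P)$ with $i,j\in P$ and $u_iv_j>0$, define

$$\pi=\frac{u_iv_j}{\nu_P},\qquad X=\frac{d_j}{d_i},\qquad Y=\frac{Q}{kd_i\nu_P}.$$

Thus $X=kYZ$. For a function $F$ of these triples, write $\langle F\rangle=\sum F\pi$.

**Lemma 3.** *Every admissible pair satisfies*

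$$\langle1\rangle=\Pi,\qquad\langle Y\rangle\le\Pi+\zeta,\qquad\langle Z\rangle\le\Pi+\zeta,\qquad\langle\theta\rangle\ge\delta\Pi-\tfrac32\zeta,\tag{7}$$

$$\sum_jd_j\ln\frac D{d_j}\,(v_j-u_j)\ge-\langle\ln X\rangle-\zeta_-\ln\Lambda.\tag{8}$$

*Proof.* The total weight at $P$ is $(\mathbf{Ru})_P(\mathbf{Rv})_P/\nu_P$, which is the smaller of the two factors in the numerator. Hence $\langle1\rangle=\Pi$.

For $j\in P$ we have $\sum_i\pi(i,j,P)\le v_j$. By (5), the shortfalls sum to $\zeta_+$ over all such pairs $(j,P)$. Likewise $\sum_j\pi(i,j,P)\le u_i$, with total shortfall $\zeta_-$. Therefore

$$\langle Y\rangle\le\sum_{i:u_i>0}\frac Q{kd_i}\sum_{P\ni i}\frac{u_i}{\nu_P}\le Q,\qquad\langle Z\rangle\le\sum_jd_jv_j\sum_{P\ni j}\frac{\nu_P}Q\le Q.$$

Since $0\le\theta\le1$, Lemma 2 gives $\langle\theta\rangle\ge\delta\Pi-\epsilon\zeta-\zeta_+$. This proves (7).

Finally, $0\le\ln(D/d_j)\le\ln\Lambda$ for every $j$. So the left side of (8) is at least

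$$\langle\ln(D/d_j)\rangle-\langle\ln(D/d_i)\rangle-\zeta_-\ln\Lambda,$$

which equals the right side. ∎

An upper bound on $\langle\ln X\rangle$ now gives an error bound.

**Lemma 4.** *Let $0<\eta\le1\le L$, and suppose that every admissible pair satisfies*

$$\langle\ln X\rangle\le-\eta\Pi+L\zeta.\tag{9}$$

*Let $\mathbf x^*\ge0$, $\|\mathbf{Rx}^*-\mathbf y\|_1\le\sigma$ and $|S|\le k$. Then every solution $\mathbf x$ of (4) satisfies*

$$\|\mathbf x-\mathbf x^*\|_d\le\frac4\eta\Big(\sum_{j\notin S}c_jx_j^*+(3L+\ln\Lambda)\sigma\Big).\tag{10}$$

*Proof.* Write $\mathbf w=\mathbf x-\mathbf x^*=\mathbf v-\mathbf u-\mathbf z$. Here $\mathbf v$ is the positive part of $\mathbf w$, and $\mathbf u,\mathbf z\geq0$ are its negative parts on $S$ and $S^c$. Since $\mathbf{Rv}-\mathbf{Ru}=\mathbf{Rz}+\mathbf{Rw}$ and $\|\mathbf{Rw}\|_1\le2\sigma$,

$$\zeta_-\le2\sigma,\qquad\zeta\le\|\mathbf z\|_d+2\sigma.$$

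By (5), (8) and (9),

$$\mathbf c^t(\mathbf v-\mathbf u)\ge L(\zeta_+-\zeta_-)+\eta\Pi-L\zeta-\zeta_-\ln\Lambda=\eta\Pi-(2L+\ln\Lambda)\zeta_-.$$

This is also true, trivially, if $\mathbf u=\mathbf v=0$.

Let $H=\sum_{j\notin S}c_jx^*_j$. The difference $|x_j^*+w_j|-x_j^*$ is always at least $w_j$. When $z_j>0$, it is also at least $z_j-2x_j^*$. Optimality of $\mathbf x$ thus gives $\mathbf c^t(\mathbf v-\mathbf u)+\mathbf c^t\mathbf z\le2H$. Hence

$$\eta\Pi+L\|\mathbf z\|_d\le2H+2(2L+\ln\Lambda)\sigma.$$

Since $\|\mathbf w\|_d=2\Pi+\zeta+\|\mathbf z\|_d\le2(\Pi+\|\mathbf z\|_d)+2\sigma$, inequality (10) follows. ∎

We can now prove the main theorem. Its first condition places no restriction on the degrees.

**Theorem 5.** *Let the routing matrix of $N(V,E)$ be an $(s,\epsilon)$-expander with $0\le\epsilon<1/2$. Let $\delta=1-2\epsilon$ and $k\ge1$. Suppose that one of the following holds:*

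$$\text{(A)}\qquad s\ge k+\frac{e\,\delta\,k^{1/\delta}}{\delta+\ln k}\quad\text{and}\quad L\ge4+\frac{2\ln k}\delta;$$

$$\text{(B)}\qquad s\ge k+\frac{k\,\Lambda^{2\epsilon/\delta}}{2\delta+\ln\Lambda}\quad\text{and}\quad L\ge4+\frac{2\ln\Lambda}\delta.$$

*Then for all $\mathbf x^*\ge0$ with $\|\mathbf{Rx}^*-\mathbf y\|_1\le\sigma$, and all $|S|\le k$, every solution $\mathbf x$ of (4) satisfies*

$$\|\mathbf x-\mathbf x^*\|_d\le\frac4\delta\Big(\sum_{j\notin S}c_jx_j^*+(3L+\ln\Lambda)\sigma\Big).$$

*In particular, the network is $k$-identifiable by (4) with $\sigma=0$, and nonnegative $k$-sparse delays are recovered exactly.*

*Proof.* We verify (9) with $\eta=\delta$, using $\ln a\le a-1$ throughout.

*Case (A).* Put $\beta=1+(\ln k)/\delta$. The hypothesis on $s$ says that $\beta t\ge e^\beta$. We claim that

$$\ln Z\le Z-1-\beta\theta.$$

This is immediate if $\theta=0$. Otherwise $\theta=1-tZ$, and

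$$\ln Z\le(1+\beta t)Z-1-\ln(1+\beta t)\le Z-1+\beta tZ-\beta,$$

as claimed. Since $X=kYZ$, it follows that

$$\ln X\le\ln k+(Y-1)+(Z-1)-\beta\theta.$$

By (7),

$$\langle\ln X\rangle\le(\ln k-\beta\delta)\Pi+\big(2+\tfrac32\beta\big)\zeta\le-\delta\Pi+L\zeta.$$

*Case (B).* Put $\beta=2+(\ln\Lambda)/\delta$. The hypothesis on $s$ says that $k/(t\delta\beta)\le\Lambda e^{2-\beta}$. We claim that

$$\ln X\le\ln\Lambda+\delta Y-\beta\theta.$$

If $\theta=0$, this follows from $X\le\Lambda$. Otherwise, the factorization $X=\frac{k}{t\delta\beta}(\delta Y)(\beta tZ)$ gives

$$\ln X\le(\ln\Lambda+2-\beta)+(\delta Y-1)+(\beta tZ-1),$$

which is the claim. By (7),

$$\langle\ln X\rangle\le(\ln\Lambda+\delta-\beta\delta)\Pi+\big(\delta+\tfrac32\beta\big)\zeta\le-\delta\Pi+L\zeta.$$

Lemma 4 completes the proof. ∎

For fixed $\epsilon$ and any bounded degree ratio, condition (B) needs only $s=O(k)$. With equal degrees and $\epsilon\le1/4$, it allows $s=2k$. Taking $k=1$ then gives [2, Theorem 3].

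The same lemmas give a valid form of the class-by-class criterion.

**Corollary 6.** *Suppose that the links of each degree $d_i$ form a $(2k,d_i,1/4)$-expander, and that distinct degrees differ by a factor of at least $g=100k\ln(2k)$. Then the conclusion of Lemma 4 holds with $\eta=1/4$ and any $L\ge4$. In particular, the network is $k$-identifiable by (4).*

*Proof.* The choice of $g$ ensures that $k(8+\ln g)/g\le1/4$.

If $|T|\le2k$, the links of $T$ below its highest degree contribute at most $(2k/g)\,d(T)$ to $d(T)$. So $\mathbf R$ is a $(2k,\frac14+\frac{2k}g)$-expander, and (7) holds with $t=k$ and $\delta=\frac12-\frac{4k}g$.

We have

$$\ln X\le(\ln X)_++Y/2-2\theta.$$

This is trivial when $\theta=0$, and follows from $X=(Y/2)(2kZ)$ otherwise.

Links $i$ and $j$ share at most $d_i$ paths, and $\pi\le v_j$. Also, $X>1$ implies $X\ge g\ge e$. Hence

$$\langle(\ln X)_+\rangle\le\sum_jd_jv_j\sum_{i:u_i>0}\frac{(\ln(d_j/d_i))_+}{d_j/d_i}\le\frac{k\ln g}g\,(\Pi+\zeta).$$

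Combining these estimates with (7),

$$\langle\ln X\rangle\le\Big(\frac{k(8+\ln g)}g-\frac12\Big)\Pi+\Big(\frac72+\frac{k\ln g}g\Big)\zeta\le-\frac\Pi4+4\zeta.\qquad∎$$

By Example 1, a gap of $k$ is insufficient when $k\ge2$.

## III. Minimum Expansion for k-Identifiability

We now show that condition (A) has the right order. The proof uses two kinds of small matrices, which we call gadgets. Each forces an inequality on the costs, and finitely many of these inequalities are inconsistent.

### A. Two Gadgets

Fix $0<\epsilon<1/2$. Implied constants depend only on $\epsilon$. Let $C_0$ be a large integer depending on $\epsilon$, chosen in Section III-B, and let $k$ be sufficiently large in terms of both. Define

$$\kappa=\lfloor\log_2(\epsilon k/4)\rfloor,\quad q=2^\kappa,\quad p=\Big\lceil\frac q{\epsilon-1/\kappa}\Big\rceil-q,\quad a=\frac q{p+q},\quad b=\lceil\log_2(1/\delta)\rceil,$$

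$$M=\Big\lfloor\frac{2\epsilon\kappa}\delta\Big\rfloor-C_0,\quad m=\Big\lfloor\frac{2^Mq}p\Big\rfloor,\quad\alpha=\frac m{2^M+m},\quad s=\Big\lfloor\frac{p2^M}\kappa\Big\rfloor.$$

For large $k$ we have $q<p\le k/2$, $0<b<\min(\kappa,M)$, and $0\le a-\alpha\le2^{-M}\le1/\kappa$. Consequently

$$0<\alpha\le a\le\epsilon-1/\kappa,\qquad\alpha=\epsilon-O(1/\kappa),\tag{11}$$

where the implied constant does not depend on $C_0$. Since $p2^M\ge2^{-C_0-1}q^{1/\delta}$ and $q\ge\epsilon k/8$,

$$s=\Omega(k^{1/\delta}/\ln k).\tag{12}$$

Put $d_0=pq(2^M+m)$. A link of degree $d_02^\tau$ is said to have *level* $\tau$. This degree is an integer for every integer $\tau\ge-\kappa$.

**The splitting gadget at level $\tau\ge-\kappa$.** Fix an integer $J$ with $2^J\ge s/\epsilon$. Take one link of level $\tau+J$, and partition its paths among $2^J$ links of level $\tau$.

A set of at most $s$ links has zero loss unless it contains the large link. In that case its loss is at most $sd_02^\tau\le\epsilon d_02^{\tau+J}$. So the gadget is an $(s,\epsilon)$-expander.

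Let $\mathbf u$ be the indicator of the large link and $\mathbf v$ the indicator of the small links. Then $\mathbf{Ru}=\mathbf{Rv}$.

**The grid gadget at level $\tau\ge0$.** Put $d=d_02^\tau$, $n_1=2^{b-\kappa}d$ and $n_2=2^Md$. Both $n_i$ are multiples of $p$. For $i=1,2$, arrange $pn_i$ paths in a grid with $p$ rows and $n_i$ columns. Give grid $i$ the following links:

- one *horizontal* link for each row, lying on the $n_i$ paths of that row;
- one *wide* link of degree $qn_i$, lying on the first $qn_i/p$ columns.

Let $W_i$ be the set of paths in grid $i$ that avoid the wide link. Then $|W_i|=(p-q)n_i$.

Add $B=(p-q)(2^M+m)$ *bridge* links of degree $d$, placed as follows.

- Each bridge lies on $(1-\alpha)d/p$ whole columns of $W_2$, and these sets of columns partition $W_2$. This is possible because $(1-\alpha)d/p$ is an integer and $B(1-\alpha)d=|W_2|$.
- Order $W_1$ cyclically, and give successive bridges successive intervals of $\alpha d$ paths. This length is an integer. No interval overlaps itself, because $|W_1|=2^bd(1-2a)/a\ge d$. Each path of $W_1$ receives exactly $h=B\alpha d/|W_1|=m2^{\kappa-b}$ bridges.

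Let $\mathbf u$ equal $h$ on the horizontal links of grid 1 and $1$ on those of grid 2. Let $\mathbf v$ equal $h$ on the first wide link, and $1$ on the second wide link and on every bridge. All other entries are zero. Both $\mathbf{Ru}$ and $\mathbf{Rv}$ equal $h$ on grid 1 and $1$ on grid 2. The vector $\mathbf u$ has $2p\le k$ nonzero entries.

To check expansion, let $|T|\le s$, and let $f_i$ be the fraction of the horizontal links of grid $i$ that belong to $T$. First omit the bridges. The loss in grid $i$ is zero unless its wide link is in $T$, and then the loss is

$$f_iqn_i\le a(f_ip+q)n_i.$$

So this part of $T$ loses at most a fraction $a$ of its total degree.

Now add the bridges of $T$ one at a time. Each adds a loss of at most $\alpha d\le ad$ in $W_1$, and at most $f_2d$ in $W_2$. The losses in $W_2$ total at most

$$sf_2d\le f_2pn_2/\kappa\le d(T)/\kappa.$$

The loss of $T$ is therefore at most $(a+1/\kappa)\,d(T)\le\epsilon\,d(T)$. So this gadget is also an $(s,\epsilon)$-expander.

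### B. Inequalities Forced on the Costs

Let $c$ be any real function of the degree. Put $f(\tau)=c(d_02^\tau)/(d_02^\tau)$. Define a linear functional on Laurent polynomials in $\xi$ with exponents at least $-\kappa$ by

$$\Phi(\xi^\tau)=f(\tau+1)-f(\tau).$$

Say that $c$ *passes* a gadget if $\sum_jc(d_j)v_j>\sum_jc(d_j)u_j$. Passing the splitting gadget at level $\tau$ means $f(\tau)>f(\tau+J)$, that is,

$$\Phi(\xi^\tau U)<0,\qquad U(\xi)=1+\xi+\dots+\xi^{J-1}.\tag{13}$$

In the grid gadget, define the mass of a group of links as the sum of $d_j(u_j+v_j)$ over the group, divided by $Bd$. Put

$$A=\frac{\alpha p}{p-q},\qquad A'=\frac{(1-\alpha)q}{p-q}.$$

Then $A\ge\alpha$, and $A'\ge A$ because $\alpha\le a$. The masses are:

| Links | Vector | Level minus $\tau$ | Mass |
|---|---|---|---|
| horizontal, grid 1 | $\mathbf u$ | $b-\kappa$ | $A$ |
| bridges | $\mathbf v$ | $0$ | $1$ |
| wide, grid 1 | $\mathbf v$ | $b$ | $A-\alpha$ |
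| horizontal, grid 2 | $\mathbf u$ | $M$ | $A'+1-\alpha$ |
| wide, grid 2 | $\mathbf v$ | $M+\kappa$ | $A'$ |

Let $G(\ell)$ be the mass of $\mathbf u$ minus the mass of $\mathbf v$ at levels up to $\tau+\ell$. The table gives

- $G(\ell)=A$ for $b-\kappa\le\ell<0$;
- $G(\ell)\ge-(1-\alpha)$ for $0\le\ell<M$;
- $G(\ell)=A'$ for $M\le\ell<M+\kappa$;
- $G(\ell)=0$ otherwise.

By summation by parts, passing the grid gadget at level $\tau$ means

$$\Phi(\xi^\tau K)>0,\qquad K(\xi)=\sum_\ell G(\ell)\xi^\ell.\tag{14}$$

The Laurent polynomial $K$ does not depend on $\tau$. We claim that

$$K(\xi)>0\quad\text{for all }\xi>0.\tag{15}$$

Fix $\xi>0$. The function $\varphi(\ell)=\xi^\ell+\xi^{M-1-\ell}$ is convex and symmetric about $(M-1)/2$. It is therefore at most $\varphi(0)$ on $[0,M-1]$, and at least $\varphi(0)$ for negative $\ell$. Hence

$$K(\xi)\ge A\sum_{\ell=1}^{\kappa-b}\varphi(-\ell)-\frac{1-\alpha}2\sum_{\ell=0}^{M-1}\varphi(\ell)\ge\frac{(1-\alpha)\varphi(0)}2\Big(\frac{2A(\kappa-b)}{1-\alpha}-M\Big).$$

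By (11),

$$\frac{2A}{1-\alpha}=\frac{2\alpha(1-a)}{(1-\alpha)(1-2a)}=\frac{2\epsilon}\delta+O(1/\kappa).$$

So the last parenthesis is at least $C_0-O(1)$, with an implied constant independent of $C_0$. We choose $C_0$ to make it positive, which proves (15).

### C. The Lower Bound

Any $(s,\epsilon)$-expander with $\epsilon>0$, $r$ nonzero rows and $n$ columns can be placed in a network with distinct simple probe paths. Take a large complete graph on $n'$ nodes, all of them boundary nodes. Represent the columns by a matching of $n$ links, and call the remaining links *auxiliary*. For each row, probe a simple path that starts at its own unmatched node and traverses exactly the matching links of that row, joined by auxiliary links. Also probe every path that consists of two auxiliary links.

The matching links keep their degrees and incidences. An auxiliary link has degree at least $2(n'-3)$, and it shares at most $r+s$ paths with the other members of any set of at most $s$ links. Thus the full routing matrix is an $(s,\epsilon)$-expander once $2\epsilon(n'-3)\ge r+s$. Identities $\mathbf{Ru}=\mathbf{Rv}$ persist when the vectors are extended by zero.

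We also need the following case of Pólya's theorem [16, Section 2.24]. If a real polynomial $F$ is positive on $[0,\infty)$, then $(1+\xi)^\omega F(\xi)$ has nonnegative coefficients for some integer $\omega\ge0$.

**Theorem 7.** *For each $0<\epsilon<1/2$ there is $\gamma>0$ such that the following holds for all sufficiently large $k$. There is a network whose routing matrix is an $(s,\epsilon)$-expander with*

$$s\ge\gamma\,\frac{k^{1/(1-2\epsilon)}}{\ln k},$$

*and in which, for every real function $c$, there are distinct $\mathbf u,\mathbf v\ge0$ with $\mathbf u$ being $k$-sparse and*

$$\mathbf{Ru}=\mathbf{Rv},\qquad\sum_jc(d_j)v_j\le\sum_jc(d_j)u_j.$$

*Hence this network is not $k$-identifiable by any weighted $\ell_1$ program whose costs depend only on degree, with or without the constraint $\mathbf x\ge0$.*

*Proof.* The polynomial $\xi^{\kappa-b}K(\xi)$ equals $A>0$ at zero, and it is positive for $\xi>0$ by (15). By Pólya's theorem, there is $\omega$ such that $(1+\xi)^\omega K$ has nonnegative coefficients.

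Form a block-diagonal matrix from

- a grid gadget at each exponent occurring in $(1+\xi)^\omega U$, and
- a splitting gadget at each exponent occurring in $(1+\xi)^\omega K$.

Losses add over blocks, so this matrix is an $(s,\epsilon)$-expander. Place it in a network as above. The bound on $s$ is (12).

Suppose that some $c$ passes all these gadgets, and let $F=(1+\xi)^\omega UK$. Expanding $(1+\xi)^\omega U$ and applying (14) gives $\Phi(F)>0$. Expanding $(1+\xi)^\omega K$ and applying (13) gives $\Phi(F)<0$. This is a contradiction. So $c$ fails some gadget, and that gadget supplies $\mathbf u$ and $\mathbf v$. ∎

The function $c$ may be chosen after the network, so the theorem covers the costs in (4).

## IV. Conclusion

Fix $0<\epsilon<1/2$. Let $s^*(k,\epsilon)$ be the least $s$ such that every network with an $(s,\epsilon)$-expanding routing matrix is $k$-identifiable, for nonnegative delays, by some weighted $\ell_1$ program whose costs depend only on degree. Theorems 5 and 7 give

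$$s^*(k,\epsilon)=\Theta_\epsilon\!\left(\frac{k^{1/(1-2\epsilon)}}{\log k}\right)\qquad(k\to\infty),$$

and the costs in (4) attain this order. The range $\epsilon<1/2$ cannot be enlarged, because two identical columns form an $(s,1/2)$-expander for every $s$.

The lower bound concerns costs that are functions of the degree. It does not cover costs that use more information about $\mathbf R$, costs that depend on $\mathbf y$, or other decoders. Signed vectors with $k\ge2$ are not treated here.

Finally, the links at a node where no probe path ends lose exactly half of their total degree. Like every expansion criterion with $\epsilon<1/2$, ours therefore requires each such node on a probe path to have more than $s$ probed links. A criterion that allows interior nodes of small degree is a natural next step.
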